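# Coverage of Conformal Set-Valued Policies by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal set-valued policy recommends every treatment whose score falls below a calibrated threshold. Optimal treatments are never observed, so calibration uses estimated labels, each replaced by a random label with probability $r$. Fuentes-Vicente et al. show that, under two stochastic dominance conditions and a continuity condition, marginal coverage holds once $r$ exceeds a critical level $\bar r$. We prove this theorem by a short counting argument. Given the test score, the number of calibration scores below it is binomial, and the result follows from this observation and symmetry. The proof uses no result on label noise, no coverage inflation factor and no quantile function. It also removes the continuity condition and includes the endpoint $r=\bar r$. For completeness, we prove the same paper's double robustness theorem by the standard sample-splitting argument.

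## 1 Introduction

In personalized medicine, the data often fail to single out one best treatment for a patient. Fuentes-Vicente, Even, Dormion, Chambaz, Shalit and Josse [1] therefore propose to report a set of treatments and leave the last step to the clinician. Such a set should contain an optimal treatment with high probability. Conformal prediction would guarantee this if optimal treatments were available as calibration labels, but only estimates are, and these can make the sets too small.

The remedy in [1] is to randomize a fraction $r$ of the labels. Its coverage guarantee [1, Theorem 2] is the result we take as that paper's main theorem. The proof given there has three components:

- a coverage inequality for noisy labels, imported from [2];
- a continuity argument that evaluates the correction term in that inequality;
- a separate proposition comparing quantiles across values of $r$.

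All three concern the random calibration threshold. None is needed if one fixes the test score first and counts the calibration scores below it.

**Contributions:** We give a self-contained proof of the coverage theorem (stated in Section 5, proved in Appendix B.1). It uses two facts: a binomial count grows with its success probability, and each of the $k$ smallest entries of a list has fewer than $k$ entries strictly below it. The proof allows ties and yields a slightly stronger conclusion. It also avoids two steps of the original argument that hold for population quantiles but fail for the empirical quantile used by the algorithm (Appendix B.2). Section 4 and Appendix A treat the other theorem in the main text of [1], on double robustness. For that result we claim no simplification beyond the standard argument.

**Related work:** We know of no proof of the coverage theorem other than the one in [1]. The case $r=1$ follows from Einbinder et al. [3, Theorem 1], who prove coverage when noisy scores stochastically dominate clean ones. For $r<1$ this dominance need not hold. Sesia et al. [2] and Clarkson et al. [4] bound coverage through a difference of distribution functions evaluated at the threshold.

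The closest representation to ours is that of Ramos et al. [5]. For continuous scores, they write the realized coverage as a Beta variable passed through the calibration quantile function and then the test distribution function. This offers another route to the theorem, which needs generalized inverses, the law of uniform order statistics and an extension to atoms. Conditioning on the test score dispenses with these.

Both of our ingredients are classical. Conditioning on a test statistic to obtain a binomial count is a standard device for Monte Carlo tests [6, 7], and the symmetry step is the basic argument of conformal prediction [8]. Our contribution is to observe that they suffice here.

The double robustness theorem concerns the augmented inverse-probability-weighted (AIPW) estimator [9], applied to the binary indicator that the observed treatment lies in the recommended set. This reduction to a binary treatment is known for threshold interventions [10, 11]. Appendix A follows the usual sample-splitting argument; see [12] and [13, Lemma 1].

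## 2 Background and Notations

The observations $\mathcal D_i=(X_i,A_i,Y_i)$, $i\in[n]$, are i.i.d. with law $P$. They consist of covariates $X_i\in\mathcal X$, a treatment $A_i\in\mathcal A=[K]$ and a real outcome $Y_i$. An independent test patient has covariates $X_{n+1}$ with the same law as $X_1$. Write

$$
\mu(x,a)=E[Y\mid X=x,A=a],\qquad e(a|x)=P(A=a\mid X=x),
$$

and let $\Pi^\star(x)=\arg\max_{a}\mu(x,a)$ be the set of optimal treatments. Consistency, overlap and unconfoundedness, assumed as in [1], make these objects well defined and give them their causal meaning. The proofs make no other use of them.

The $L_2(P)$ norm is denoted $\|\cdot\|_2$. For a cumulative distribution function (CDF) $G$, the left limit $G(t-)$ is the probability of a value strictly below $t$, and $G(+\infty)=1$. Inequalities between CDFs are pointwise, so they pass to left limits.

## 3 Set-valued policies

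A set-valued policy $C$ assigns a subset $C(x)\subseteq\mathcal A$ to each $x\in\mathcal X$. We recall two criteria from [1].

**Definition 1 (Propensity set-policy value).** For a policy with nonempty values, let

$$
g(x)=\sum_{a\in C(x)}e(a|x),\qquad m(x)=\frac1{g(x)}\sum_{a\in C(x)}e(a|x)\,\mu(x,a).
$$

Its propensity set-policy value is $\mathcal V_e(C)=E[m(X)]$.

**Definition 2 (Marginal coverage).** Let $\alpha\in(0,1)$. A possibly data-dependent policy $C$ has marginal coverage at level $1-\alpha$ if

$$
\Pr\big(\Pi^\star(X_{n+1})\cap C(X_{n+1})\neq\emptyset\big)\ge1-\alpha .
$$

## 4 Set-Policy Value Estimation

Fix $C$, and let $\hat m,\hat g$ be fitted on a sample independent of $\mathcal D_1,\dots,\mathcal D_n$. The AIPW estimator and its limiting variance are

$$
\hat{\mathcal V}_e(C)=\frac1n\sum_{i=1}^n\left[\hat m(X_i)+\frac{\mathbf 1\{A_i\in C(X_i)\}}{\hat g(X_i)}\big(Y_i-\hat m(X_i)\big)\right],
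$$

$$
\sigma_e^2(C)=\operatorname{Var}(m(X))+E\left[\frac{\operatorname{Var}(Y\mid X,A\in C(X))}{g(X)}\right].
$$

We take $\sigma_e^2(C)$ to be finite, as the normal limit below presupposes.

**Theorem 1 (Double robustness; [1, Theorem 1]).** *Suppose that $g,\hat g\ge\eta>0$, and that $\|\hat m-m\|_2$ and $\|\hat g-g\|_2$ tend to zero in probability. Then*

$$
\sqrt n\,\big(\hat{\mathcal V}_e(C)-\mathcal V_e(C)-b_n\big)\leadsto\mathcal N\big(0,\sigma_e^2(C)\big),
$$

*where the bias term satisfies $|b_n|\le\eta^{-1}\|\hat m-m\|_2\,\|\hat g-g\|_2$.*

Appendix A contains the proof. The argument in [1] applies a central limit theorem to summands that change with $n$ and are treated as bounded. Ours applies it to one fixed i.i.d. sequence and needs no boundedness.

## 5 Conformal set-valued policy learning

**The procedure.** Algorithm 1 of [1] splits the data into three folds. The first is used to fit a label generator, and the second to fit a nonconformity score $\hat s:\mathcal X\times\mathcal A\to\mathbb R$. The third, which we index by $1,\dots,N$, is used as follows for a given $r\in[0,1]$.

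1. *Labels.* Let $\hat A_i^*$ be the label generated for $X_i$, and let $A_i^{\rm rd}$ be an independent uniform draw from $\mathcal A$. Independently for each $i$, set $\hat A^*_{r,i}=A_i^{\rm rd}$ with probability $r$, and $\hat A^*_{r,i}=\hat A_i^*$ otherwise.
2. *Threshold.* Put $k=\lceil(1-\alpha)(N+1)\rceil$. Let $\hat q^{\,r}_{1-\alpha}$ be the $k$-th smallest of the calibration scores $\hat s(X_i,\hat A^*_{r,i})$, or $+\infty$ if $k=N+1$.
3. *Policy.* Output $\hat C^r_\alpha(x)=\{a\in\mathcal A:\hat s(x,a)\le\hat q^{\,r}_{1-\alpha}\}$.

**Score distributions.** As is usual in split conformal prediction, we condition on the two fitting folds. Given $X_i$, let $A_i^*$ be drawn uniformly from $\Pi^\star(X_i)$. Denote by $F$, $\hat F$ and $F_{\rm rd}$ the CDFs of $\hat s(X_i,A_i^*)$, $\hat s(X_i,\hat A_i^*)$ and $\hat s(X_i,A_i^{\rm rd})$, respectively. The calibration scores are then i.i.d. with CDF

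$$
\hat F_r=rF_{\rm rd}+(1-r)\hat F. \tag{1}
$$

**Theorem 2 (Marginal coverage).** *Suppose that $F_{\rm rd}\le\hat F$ and $F_{\rm rd}\le F$. Then*

$$
\bar r=\inf\big\{r\in[0,1]:E[F(\hat q^{\,r}_{1-\alpha})]\ge1-\alpha\big\}
$$

*belongs to $[0,1]$, and $\hat C^r_\alpha$ has marginal coverage at level $1-\alpha$ for every $r\in[\bar r,1]$.*

Appendix B.1 contains the proof. The statement implies [1, Theorem 2], which also assumes continuity of $\hat F_r$ at the quantile and concludes for $r\in(\bar r,1]\cup\{1\}$.

*Remark 1.* The following can be read off the proof.

*(i)* If the optimal treatment is almost surely unique, the inequality in (3) below is an equality. Coverage then fails for every $r<\bar r$.

*(ii)* If the hypotheses hold for almost every fit, one may average (3) over the fitting folds. The theorem then also holds with the coverage probability and the expectation defining $\bar r$ both taken over all the data.

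## 6 Conclusion

An optimal treatment is recommended exactly when fewer than $k$ calibration scores lie strictly below its own. Each hypothesis of Theorem 2 acts once on this count. The condition $F_{\rm rd}\le\hat F$ makes the count stochastically smaller as $r$ grows. The condition $F_{\rm rd}\le F$ makes it, at $r=1$, stochastically no larger than it would be with true labels. The critical level $\bar r$ still depends on the unknown $F$, and our argument does not address how to choose $r$ from data.

## A Details on value estimation

*Proof of Theorem 1.* We suppress the argument $X$, and put $T=\mathbf 1\{A\in C(X)\}$ and $\varepsilon=T(Y-m)$. By Definition 1, $E[T\mid X]=g$ and $E[TY\mid X]=gm$. Hence

$$
E[\varepsilon\mid X]=0,\qquad E[\varepsilon^2\mid X]=g\operatorname{Var}(Y\mid X,T=1).
$$

It follows that $\phi=m-\mathcal V_e(C)+\varepsilon/g$ has mean zero and variance $\sigma_e^2(C)$, and that $\|\varepsilon\|_2\le\|\varepsilon/g\|_2<\infty$.

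The summand of the estimator equals $\mathcal V_e(C)+\phi+\rho$, where

$$
\rho=\varepsilon\Big(\frac1{\hat g}-\frac1g\Big)+\Big(1-\frac T{\hat g}\Big)(\hat m-m). \tag{2}
$$

With $\hat m$ and $\hat g$ held fixed, $\rho$ has mean $b_n=E_P[(\hat g-g)(\hat m-m)/\hat g]$. The Cauchy–Schwarz inequality gives the stated bound on $|b_n|$.

The numbers $1$, $T/\hat g$, $1/\hat g$ and $1/g$ all lie in $[0,1/\eta]$. So (2) gives, for every $M>0$,

$$
\|\rho\|_2\le M\eta^{-2}\|\hat g-g\|_2+\eta^{-1}\big\|\varepsilon\,\mathbf 1\{|\varepsilon|>M\}\big\|_2+\eta^{-1}\|\hat m-m\|_2 .
$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $\|\rho\|_2\to0$ in probability. Now

$$
\sqrt n\,\big(\hat{\mathcal V}_e(C)-\mathcal V_e(C)-b_n\big)=\frac1{\sqrt n}\sum_{i=1}^n\phi(\mathcal D_i)+\frac1{\sqrt n}\sum_{i=1}^n\big(\rho(\mathcal D_i)-b_n\big).
$$

By Chebyshev's inequality, applied conditionally on $\hat m$ and $\hat g$, the last term exceeds $\delta>0$ in absolute value with probability at most $E[\min(1,\|\rho\|_2^2/\delta^2)]\to0$. The central limit theorem and Slutsky's lemma finish the proof. ∎

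## B Technical details on coverage

### B.1 Proof of Theorem 2

*Proof.* Let $h(p)=\Pr(\mathrm{Bin}(N,p)<k)$. This polynomial is nonincreasing on $[0,1]$, since it is the probability that fewer than $k$ of $N$ independent uniform variables on $[0,1]$ fall below $p$.

The test score $S=\hat s(X_{n+1},A^*_{n+1})$ has CDF $F$ and is independent of the calibration scores. The optimal treatment $A^*_{n+1}$ is recommended if and only if $S\le\hat q^{\,r}_{1-\alpha}$, that is, if and only if fewer than $k$ calibration scores are strictly below $S$. Let $c(r)$ be the probability of this event. Computing it first given the threshold, and then given $S$, we obtain

$$
\Pr\big(\Pi^\star(X_{n+1})\cap\hat C^r_\alpha(X_{n+1})\ne\emptyset\big)\;\ge\;c(r)\;=\;E\big[F(\hat q^{\,r}_{1-\alpha})\big]\;=\;E\big[h\big(\hat F_r(S-)\big)\big]. \tag{3}
$$

By (1) and $F_{\rm rd}\le\hat F$, the quantity $\hat F_r(S-)$ is affine and nonincreasing in $r$. Hence $c$ is a polynomial that is nondecreasing on $[0,1]$.

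It remains to check that $c(1)\ge1-\alpha$. Take $N+1$ independent draws from $F$, and call a draw *low* if fewer than $k$ of the others are strictly below it. Conditioning on its value shows that each draw is low with the same probability, $E[h(F(S-))]$. The first $k$ draws in sorted order are always low, so $(N+1)\,E[h(F(S-))]\ge k$. Since $F_{\rm rd}\le F$,

$$
c(1)=E\big[h\big(F_{\rm rd}(S-)\big)\big]\;\ge\;E\big[h\big(F(S-)\big)\big]\;\ge\;\frac k{N+1}\;\ge\;1-\alpha .
$$

Thus $\{r\in[0,1]:c(r)\ge1-\alpha\}$ is the nonempty interval $[\bar r,1]$, and (3) gives coverage on it. ∎

### B.2 Comments on the original formulation

The proof above does not depend on this subsection. Both comments use the following example. Let $K=2$, let $X$ be uniform on $(-1,1)$, and let treatment 2 always be the unique optimum. Take $\hat s(x,1)=-x$ and $\hat s(x,2)=x$, which is the margin score of [1] for the fitted means $\hat\mu(x,1)=x$ and $\hat\mu(x,2)=0$. Then $F=F_{\rm rd}$ is the uniform CDF on $(-1,1)$.

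**Empirical and population quantiles.** The argument in [1] uses the identity $\hat F_r(\hat q^{\,r}_{1-\alpha})=1-\alpha$ and the inclusion $\hat C^r_\alpha\subseteq\hat C^{r'}_\alpha$ for $r\le r'$. Neither need hold for the empirical threshold. Let the generator always return treatment 2, so that $\hat F=F_{\rm rd}$, and suppose $k\le N$.

- The variable $\hat F_r(\hat q^{\,r}_{1-\alpha})=(1+\hat q^{\,r}_{1-\alpha})/2$ has a continuous law, so the identity fails almost surely.
- With probability $4^{-N}$, every calibration point has $X_i>0$ and $A_i^{\rm rd}=1$. On that event $\hat q^{\,1}_{1-\alpha}<0<\hat q^{\,0}_{1-\alpha}$, and the inclusion fails at every $x\in(0,\hat q^{\,0}_{1-\alpha})$.

The count in B.1 supplies a valid substitute for the inclusion. Whenever $F_{\rm rd}\le\hat F$, each probability $\Pr(a\in\hat C^r_\alpha(x))=h\big(\hat F_r(\hat s(x,a)-)\big)$ is nondecreasing in $r$, and therefore so is the expected set size.

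**Conditioning on the label generator.** In [1], conditioning on $\hat s$ is explicit, while conditioning on the fitted generator is implicit in the appeal to the i.i.d. result of [2]. This conditioning is necessary: the theorem is false if $\hat F$ is averaged over the generator.

Take $N=2$ and $\alpha=2/3$, so that $k=1$ and $h(p)=(1-p)^2$. Suppose that with probability $2/3$ the fitted generator always picks the lower-scoring treatment ($\xi=1$), and otherwise always picks the higher-scoring one ($\xi=-1$). Given $\xi$,

$$
\hat F_r(2u-1)=u+\xi(1-r)\min(u,1-u),\qquad u\in[0,1].
$$

All these CDFs are continuous, and the averaged $\hat F$ lies above $F_{\rm rd}$ because $E[\xi]=1/3$. Yet (3), an equality here, gives the coverage

$$
E\int_0^1\big(1-u-\xi(1-r)\min(u,1-u)\big)^2\,du=\frac13-\frac{r(1-r)}{12}.
$$

So $\bar r=0$, while coverage fails for every $r\in(0,1)$.
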